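# Optimal navigation with many timescales: a scaling law in feedforward and feedback information for Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigating cell sends information from its sensory input to its sensory output, and through its motor back to the input. When the input has one relaxation time, the drift of a weakly coupled navigator has been found to scale as the geometric mean of these two flows. Here, we determine what replaces this relation when the input has many timescales. We study a discrete-step model in which a noisy motor sets the duration or speed of each step, while the slopes of successive steps form a stationary Gaussian moving average with arbitrary memory. We obtain the largest drift that any causal sensor can reach with given feedforward and feedback transfer entropy rates, for feedforward rates up to one nat per step. The result holds up to constant factors that depend only on one regularity constant of the motor noise. It requires neither a linear sensor nor weak coupling. For monotone memory it becomes an explicit formula in the predictability of the input. We find exactly when the geometric-mean scaling survives in this model. It can fail even when the correlation time is finite, and power-law memory gives continuously varying exponents. Finally, for monotone memory, the number of continuous environmental variables needed to predict the optimal drift grows logarithmically with the range of information rates considered.

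---

Navigation is a loop. A cell measures how its surroundings change, acts on the measurement, and thereby changes what it measures next. Both halves of the loop are noisy, and the information that each carries can be quantified by a transfer entropy [1]. How much movement these two flows make possible is a basic question in the physics of behavior.

For simple environments, much is known. Mattingly et al. showed that the drift of *Escherichia coli* in a shallow gradient is limited by the square root of its sensory information rate [2]. Performance limits at larger rates have since been derived for Markovian passive dynamics [3, 4]. Das and ten Wolde brought the second half of the loop into the picture [5]. For a temporal-sensing cell whose velocity relaxes at a single rate, they found that in shallow gradients and at weak actuation the drift is proportional to $(\dot{\mathcal T}_{\rm FF}\dot{\mathcal T}_{\rm FB})^{1/2}$. Here $\dot{\mathcal T}_{\rm FF}$ and $\dot{\mathcal T}_{\rm FB}$ are the feedforward and feedback transfer entropy rates. They named this relation a Behavioral Equation of State (BEST).

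Natural inputs, however, rarely have a single timescale. Das and ten Wolde therefore asked whether performance in complex environments can still be predicted from the two information flows and a limited set of further variables. The question is hard for two reasons. An input with long memory has no finite-dimensional state, so the usual filtering equations do not close. Moreover, a statement about information, rather than about one sensor, must cover nonlinear sensors with unlimited memory, whose transfer entropies are generally not available in closed form.

In this paper, we answer the question for navigators that control the duration or speed of their steps. We determine the optimal drift up to constant factors, first for inputs with monotone memory (Theorem 1) and then for every Gaussian moving average (Theorem 2). The constants do not depend on the memory of the input. The two information rates select a window of timescales, and for monotone memory and a fixed motor, performance is set by the most predictable timescale in that window. This yields the exact range of validity of the BEST scaling in the model, the exponents that replace it, and the order of the number of collective variables that an environment requires (Theorem 3).

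## Results

### Model for navigation in an environment with memory

The cell moves in steps $n=1,\dots,N$. The rate at which it can climb during step $n$, set by its heading and the local gradient, is

$$V_n=\sum_{t\ge0}\kappa_t\cdot\xi_{n-t},\qquad \sum_{t\ge0}|\kappa_t|^2<\infty .\tag{1}$$

The innovations $\xi_n\in\mathbb R^d$, $n\in\mathbb Z$, are independent and, unless stated otherwise, standard Gaussian. The kernel $\kappa$ describes the environment. By the Wold decomposition, $d=1$ covers every centered, purely nondeterministic, stationary Gaussian sequence, with the past of $\xi$ equivalent to the past of $V$. Taking $d>1$ lets the sensor resolve several components of the input.

Let $\mathcal X_n=\sigma(\xi_{\le n},Y_{<n})$ be the history of the input, where $Y_1,Y_2,\dots$ are the motor outputs. In step $n$, the sensor draws its output $f_n$ from an arbitrary conditional distribution given $\mathcal X_n$ and $f_{<n}$. This distribution may depend on $n$, and $f_n$ may lie in any standard Borel space. The output determines a command $u_n\in[-1,1]$.

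The motor then draws $Y_n\ge0$ from a fixed distribution that depends only on $u_n$ and has mean $1+Ju_n$. Here $0<J\le1/2$ is the actuator gain. The cell climbs by $V_nY_n$. We assume that there is a constant $K\ge1$ such that, for every distribution of the command,

$$K^{-1}J^2\,\mathrm{Var}(u)\le I(u;Y)\le KJ^2\,\mathrm{Var}(u).\tag{2}$$

Two standard motors satisfy Eq. 2 for every $J\le 1/2$ (see Materials and Methods):

- **Run and tumble** ($K=10$). Each step is one run, and $Y_n$ is its exponentially distributed duration. The sequence $(V_n,Y_n)$ is the velocity trajectory in real time.
- **Run and pause** ($K=2$). Each step is a fixed time interval, and $Y_n\in\{0,2\}$ records whether the cell swims. As in the *E. coli* simulations of Ref. [5], heading and motor state jointly count as the input.

The mean climb per step is $J\mathcal P$, where

$$\mathcal P=\frac1N\sum_{n=1}^N\mathbb E[u_nV_n]\tag{3}$$

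is our measure of performance. The full-history transfer entropy rates, in nats per step, are

$$\dot{\mathcal T}_{\rm FF}=\frac1N\sum_{n=1}^N I(f_n;\mathcal X_n\,|\,f_{<n}),\qquad \dot{\mathcal T}_{\rm FB}=\frac1N\sum_{n=1}^N I(Y_n;f_{\le n}\,|\,\mathcal X_n).\tag{4}$$

A sensor can waste its information, so these rates cannot fix the performance of every navigator. We therefore study the best performance that they permit:

$$\mathcal P^*(a,b)=\limsup_{N\to\infty}\ \sup\{\mathcal P:\ \dot{\mathcal T}_{\rm FF}\le a,\ \dot{\mathcal T}_{\rm FB}\le b\}.\tag{5}$$

Throughout, $0<a\le1$ and $b\ge0$, and we abbreviate

$$r=\min\{1,\max(a,b)\},\qquad \alpha=\min\{1,\sqrt b/J\}.$$

### Predictability and bidirectional information determine optimal performance

Define the *predictability* of the input at horizon $\tau$ as the variance of the best forecast of the next $\tau$ steps:

$$\Pi(\tau)=\mathrm{Var}\,\mathbb E\Big[\sum_{t=0}^{\tau-1}V_t\,\Big|\,\xi_{\le0}\Big]=\sum_{s\ge0}\Big|\sum_{t=0}^{\tau-1}\kappa_{s+t}\Big|^2 .\tag{6}$$

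We say that the memory is *monotone* if every component of $\kappa_t$ is nonnegative and nonincreasing in $t$. Power-law kernels are monotone. So is any finite sum of independent, exponentially relaxing modes, with one component per mode. In that case $\Pi(\tau)=\sum_{0\le t,t'<\tau}C(t+t')$, where $C$ is the autocovariance of $V$.

**Theorem 1.** *Suppose that the memory is monotone and that the motor satisfies Eq. 2. Define*

$$\Psi(a,b)^2=\sup_{\tau=1,2,\dots}\ \frac{\Pi(\tau)}{\tau^2}\ \min\{1,a\tau\}\ \min\Big\{1,(a+b)\tau+\frac b{J^2}\Big\}.\tag{7}$$

*Then*

$$\frac{0.46}{\sqrt K}\,\Psi(a,b)\le\mathcal P^*(a,b)\le55\sqrt K\,\Psi(a,b).$$

*The result also holds for i.i.d. non-Gaussian innovations with identity covariance and $\mathbb E\,e^{\lambda\cdot\xi}\le e^{L^2|\lambda|^2/2}$ for all $\lambda$. The two constants are then $1/(7L^2\sqrt K)$ and $55L\sqrt K$.*

Each factor in Eq. 7 has a simple meaning. The first is the predictable variance of the mean input over the horizon. The second is the sensory information gathered in that time. The third measures how strongly, or how often, the cell can afford to act.

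A very simple navigator attains the lower bound. It tosses one coin per block of $\tau$ steps, biased toward the sign of the forecast, and holds its command until the block ends. For monotone memory, no sensor can improve on this design by more than a constant factor.

For a fixed motor, Theorem 1 simplifies to

$$\mathcal P^*(a,b)^2\ \asymp\ a\max_{\lceil1/r\rceil\le\tau\le\lceil1/a\rceil}\frac{\Pi(\tau)}{\tau}.\tag{8}$$

Here $\asymp$ means that the ratio of the two sides lies between positive constants that depend only on $J$ and $K$. The feedforward information thus sets the longest useful horizon, and the feedback information gives access to shorter ones.

The environment can even be eliminated from Eq. 8, which gives

$$\mathcal P^*(a,b)\ \asymp\ \sup_{a\le c\le r}\sqrt{a/c}\ \,\mathcal P^*(c,0).\tag{9}$$

This relation holds, with the same constants, in every Gaussian environment with monotone memory.

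### Long memory changes the exponents

Consider first a single mode with variance $\sigma^2$ and relaxation rate $H\le J^2$. Then $\Pi(\tau)\asymp\sigma^2\min(\tau,1/H)^2$. For $a\le b\le H$, Eq. 7 gives $\mathcal P^*/\sigma\asymp\sqrt{a/H}\sqrt{b/H}$. This is the scaling of the temporal-sensing BEST [5] when the sensor and the input relax at the same rate. Slowly decaying memory gives different laws.

**Corollary 1.** *Fix the motor and let $\kappa_t=(1+t)^{-\beta}$ with $\beta>1/2$. For $0<a\le b\le1/2$, with constants that also depend on $\beta$,*

$$\mathcal P^*(a,b)\asymp\begin{cases}\sqrt{ab}, & \beta>3/2,\\ \sqrt{ab\ln(1/b)}, & \beta=3/2,\\ a^{1/2}\,b^{\,\beta-1}, & 1<\beta<3/2,\\ a^{\,\beta-1/2}, & 1/2<\beta\le1 .\end{cases}\tag{10}$$

*For $b<a\le1/2$, the same formulas hold with $b$ replaced by $a$.*

There are two transitions. At $\beta=3/2$ the geometric-mean scaling breaks down, although the correlations remain summable for all $\beta>1$. A finite correlation time therefore does not guarantee the BEST scaling. For $\beta\le1$, feedback information is worth at most a constant factor. For $\beta<1$, the square-root dependence on sensory information fails as well.

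### A scaling law for every Gaussian input

Oscillating flows, delays and revisits to the same location produce kernels that are not monotone. A cell may then profit from a temporal *pattern* of commands instead of a constant one. For a finitely supported real sequence $m=(m_t)_{t\ge0}$, define

$$(\Gamma_\kappa m)_s=\sum_{t\ge0}\kappa_{s+t}\,m_t,\qquad s\ge0 .$$

Then $\|\Gamma_\kappa m\|_2^2$ is the variance of the best forecast of $\sum_tm_tV_t$. The information rates allow two kinds of pattern:

- A *digital* pattern has $\|m\|_2\le1$ and $\|m\|_\infty\le\sqrt r$. It describes decisions that are rare enough to be affordable even if the trajectory reveals them.
- An *analog* pattern has $\|m\|_2\le\alpha$. It describes commands that are weak enough to stay largely hidden in the motor noise.

Let $\mathcal M$ be the union of the two classes, and put $\|\kappa\|_{\mathcal M}=\sup_{m\in\mathcal M}\|\Gamma_\kappa m\|_2$, which may be infinite.

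**Theorem 2.** *Let the innovations be Gaussian, let $\kappa$ be any square-summable kernel, and let the motor satisfy Eq. 2. Define*

$$\Phi(a,b)=\inf_{\kappa=\kappa'+\kappa''}\Big\{\sqrt a\,\|\kappa'\|_{\mathcal M}+\|\kappa''\|_2\Big\},\tag{11}$$

*where $\kappa'$ and $\kappa''$ are square-summable. Then*

$$\frac{\Phi(a,b)}{50K}\le\mathcal P^*(a,b)\le5\sqrt K\,\Phi(a,b).$$

Eq. 11 divides the input into two parts. The use of $\kappa'$ is limited by information, while the use of $\kappa''$ is limited only by the range of the motor. The theorem states that, up to constants, nothing else limits the drift. It also identifies all Gaussian inputs for which the geometric-mean scaling holds.

**Corollary 2.** *Fix the motor and a Gaussian input with $\kappa\ne0$. Let $\Pi_\infty=\sup\{\|\Gamma_\kappa m\|_2^2:\|m\|_\infty\le1\}$.*

1. *If $\Pi_\infty<\infty$, then $\mathcal P^*(a,b)\asymp\sqrt{ab}$ for $0<a\le b\le1$, with constants that also depend on $\kappa$.*
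2. *If $\Pi_\infty=\infty$, then $\mathcal P^*(a,b)/\sqrt{ab}\to\infty$ as $b\to0$, uniformly in $0<a\le b$.*

For monotone memory, $\Pi_\infty=\lim_{\tau\to\infty}\Pi(\tau)$. The BEST scaling then holds exactly when the forecast of the entire future climb has finite variance.

### The number of collective variables grows with the range of timescales

We can now count the variables that are needed to describe an environment. A collective variable may be any continuous function of the kernel, such as the variance, a correlation time or a ratio of timescales.

**Theorem 3.** *Fix the motor and a positive integer $T$, and consider Gaussian inputs with $d=1$ and monotone memory.*

1. *The $1+\lfloor\log_2T\rfloor$ numbers $\Pi(2^j)$ with $2^j\le T$ determine $\mathcal P^*(a,b)$ for all $a\in[1/T,1]$ and $b\ge0$, up to a factor that depends only on $K$.*
2. *For every $\Lambda>1$ there is a $c>0$, depending only on $\Lambda$ and the motor, with the following property. Take any $q\le c\ln T$ continuous real functions on the nonzero monotone kernels supported in $[0,T)$. Then there are two such kernels on which all $q$ functions agree, and a rate $a\in[1/T,1]$, such that their values of $\mathcal P^*(a,b)$ differ by a factor of at least $\Lambda$ for every $b\le a$.*

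One variable per octave of timescales is thus sufficient, and a fixed fraction of that number is necessary. No list of fixed length predicts the optimal drift across all information rates.

## Discussion

For the navigators studied here, bidirectional information continues to govern the optimal drift when the input has many timescales. What changes is the description of the environment. For monotone memory, the single relaxation rate gives way to the function $\Pi(\tau)$, and the two transfer entropies decide which part of that function matters. Because $\Pi$ is a property of the input sequence alone, it can be estimated without observing the sensor.

The closest earlier work is that of Das and ten Wolde [5], from which we take the two information measures and the question. Their relations have exact prefactors, and are derived for specified sensors and a single velocity relaxation rate. Ours hold up to constants, but cover all sensors and arbitrary memory. One qualitative difference appears at $b=0$, where Theorem 1 gives a positive drift. A noiseless sensor that reports rarely has no feedback transfer entropy, because its output is already determined by the history of the input. Such sensors lie outside the models of Ref. [5].

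Chen et al. also found a geometric-mean term, using single-step transfer entropies in a four-state model [6]. Leighton et al. allow controllers with arbitrary memory, but assume Markovian passive dynamics and constrain one direction of information flow [4]. They name non-Markovian systems as a direction for future work. Causal rate–distortion theory does treat Gaussian sources with general spectra [7], but it too constrains only the feedforward direction.

Our results have several limits. The upper and lower constants are far apart, so the theorems give scaling laws and not prefactors. The sensors that attain the lower bounds use a clock. The motor decides how long or how fast each heading is followed, once per step, but it does not steer the sequence of headings. Finally, the objective is drift. Steering, localization and strongly intermittent inputs remain open.

## Materials and Methods

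### Standard tools

We write $D$ for relative entropy, $\mathsf H$ for Shannon entropy and $\langle\cdot,\cdot\rangle$ for the $\ell^2$ inner product. We use the following standard facts [8, 9].

- **Pinsker's inequality.** If $|\varphi|\le1$, then $(\mathbb E_Q\varphi-\mathbb E_P\varphi)^2\le2D(Q\|P)$.
- **Entropy bound.** An integer-valued variable $M$ has $\mathsf H(M)\le\frac12\ln[2\pi e(\mathrm{Var}\,M+\frac1{12})]$.
- **Hilbert's inequality.** The matrix $1/(s+t+1)$, $s,t\ge0$, has norm $\pi$ on $\ell^2$.
- **Variational inequality.** $\mathbb E_Q\varphi\le D(Q\|P)+\ln\mathbb E_Pe^\varphi$.

Applying the last fact to linear $\varphi$ shows that, for any random variable $Z$,

$$\mathbb E\big|\mathbb E[\xi_n|Z]\big|^2\le2L^2\,I(\xi_n;Z).\tag{12}$$

Here $L\ge1$ is the constant of Theorem 1, and $L=1$ for Gaussian innovations. The triangle inequality gives $\|\Gamma_\kappa m\|_2\le\|\kappa\|_2\|m\|_1$.

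Several ingredients of the proofs are classical. Lemma 1 starts from the conservation law for directed information [10], and Lemma 2 is a martingale decomposition in the manner of Gordin [11]. Eq. 11 has the form of a Peetre functional, whose duality is standard [12]. We also use subtractive dithering [13], the comparison of Hankel matrices with the Hilbert matrix [14], and the antipodal argument from the theory of nonlinear widths [15].

### Upper bound on performance

We show that $\mathcal P^*\le5L\sqrt K\,\Phi$ for every square-summable kernel. Fix a navigator with $\dot{\mathcal T}_{\rm FF}\le a$ and $\dot{\mathcal T}_{\rm FB}\le b$. Write $f=(f_1,\dots,f_N)$ and

$$b_n=I(Y_n;f_{\le n}|\mathcal X_n)=I(Y_n;u_n|\mathcal X_n).$$

We set $b_0=0$ and take $Y_0$ to be constant.

**Lemma 1.** *We have*

$$\sum_{n=1}^NI(f;\mathcal X_n|\mathcal X_{n-1})\le N(a+b),\qquad\sum_{n=1}^NI(\xi_n;f,\mathcal X_{n-1})\le Na .$$

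*Proof.* The innovation $\xi_n$ is independent of $(\mathcal X_{n-1},Y_{n-1},f_{<n})$. The chain rule therefore gives

$$I(f_{\le n};\mathcal X_n)=I(f_{<n};\mathcal X_{n-1})+b_{n-1}+I(f_n;\mathcal X_n|f_{<n}).$$

Summing over $n$, and applying the chain rule again,

$$\sum_{n=1}^NI(f;\mathcal X_n|\mathcal X_{n-1})\le I(f;\mathcal X_N)\le Na+\sum_{n=1}^Nb_{n-1}.$$

This proves the first claim. Each term on the left equals

$$I(f;Y_{n-1}|\mathcal X_{n-1})+I(f;\xi_n|\mathcal X_{n-1},Y_{n-1}).$$

The first summand is at least $b_{n-1}$. By independence, the second equals $I(\xi_n;f,\mathcal X_{n-1},Y_{n-1})$, which is at least $I(\xi_n;f,\mathcal X_{n-1})$. Subtracting the finite sum $\sum_nb_{n-1}$ proves the second claim. ∎

The next lemma expresses the unpredictable part of a response through the revisions of a forecast.

**Lemma 2.** *Let $(\mathcal F_n)_{0\le n\le N}$ be a filtration, and let $w_n$ be bounded and $\mathcal F_n$-measurable. For $1\le j\le N$, define*

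$$m^j_t=\mathbb E[w_{j+t}|\mathcal F_j]-\mathbb E[w_{j+t}|\mathcal F_{j-1}]$$

*if $j+t\le N$, and $m^j_t=0$ otherwise. Then $\sum_j\mathbb E\|m^j\|_2^2\le\sum_n\mathbb Ew_n^2$, and for every square-summable kernel $\kappa'$,*

$$\sum_{k=1}^N\mathbb E\Big|\sum_{n=k}^N\kappa'_{n-k}\big(w_n-\mathbb E[w_n|\mathcal F_{k-1}]\big)\Big|^2\le\sum_{j=1}^N\mathbb E\|\Gamma_{\kappa'}m^j\|_2^2 .$$

*Proof.* We have $w_n-\mathbb E[w_n|\mathcal F_{k-1}]=\sum_{j=k}^nm^j_{n-j}$, and terms with different $j$ are orthogonal. Taking $k=1$ gives the first claim. The inner sum in the second claim equals $\sum_{j=k}^N(\Gamma_{\kappa'}m^j)_{j-k}$. Its mean square is $\sum_{j=k}^N\mathbb E|(\Gamma_{\kappa'}m^j)_{j-k}|^2$, and summing over $k$ gives the result. ∎

*Reduction to the response.* Take any splitting $\kappa=\kappa'+\kappa''$ with $\|\kappa'\|_{\mathcal M}<\infty$. Since $|u_n|\le1$, the part $\kappa''$ contributes at most $\|\kappa''\|_2$ to $\mathcal P$. In the part $\kappa'$, the innovations $\xi_{\le0}$ contribute at most

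$$\delta_N=\frac1N\sum_{n=1}^N\Big(\sum_{t\ge n}|\kappa'_t|^2\Big)^{1/2}.$$

This tends to zero and does not depend on the navigator. What remains is $N^{-1}\sum_{k=1}^N\mathbb E[\xi_k\cdot R_k]$, where the response $R_k=\sum_{n=k}^N\kappa'_{n-k}u_n$ is a function of $f$.

Let $\mathcal G_n=\mathcal X_n\vee\sigma(f_{\le n})$ and $\tilde R_k=R_k-\mathbb E[R_k|\mathcal G_{k-1}]$. Because $\xi_k$ is centered and independent of $\mathcal G_{k-1}$, we may replace $R_k$ by $\tilde R_k$. Because $\tilde R_k$ is measurable with respect to $(f,\mathcal X_{k-1})$, we may then replace $\xi_k$ by $\mathbb E[\xi_k|f,\mathcal X_{k-1}]$. The Cauchy–Schwarz inequality, Eq. 12 and Lemma 1 give

$$\sum_k\mathbb E[\xi_k\cdot R_k]\le L\sqrt{2Na}\,\Big(\sum_k\mathbb E|\tilde R_k|^2\Big)^{1/2}.\tag{13}$$

Now write $u_n=\hat u_n+e_n$ with $\hat u_n=\mathbb E[u_n|\mathcal X_n]$. This splits $\tilde R_k$ into two terms, which we bound separately.

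*The part of the command visible in the input.* In the term containing $\hat u$, replacing $\mathcal G_{k-1}$ by the smaller field $\mathcal X_{k-1}$ can only increase the mean square. We apply Lemma 2 with $w=\hat u$ and $\mathcal F=\mathcal X$. The revisions are

$$m^j_t=\mathbb E[u_{j+t}|\mathcal X_j]-\mathbb E[u_{j+t}|\mathcal X_{j-1}],$$

and $\sum_j\mathbb E\|m^j\|_2^2\le N$. Every $u_{j+t}$ is a function of $f$ bounded by one. Pinsker's inequality for the two conditional laws of $f$ therefore bounds all lags at once:

$$\mathbb E\|m^j\|_\infty^2\le2I(f;\mathcal X_j|\mathcal X_{j-1}).$$

Hence $\sum_j\mathbb E\|m^j\|_\infty^2\le4Nr$. This follows from Lemma 1 if $r<1$, and from $\|m\|_\infty\le\|m\|_2$ if $r=1$. Rescaling $m$ to a digital pattern shows that

$$\|\Gamma_{\kappa'}m\|_2^2\le\|\kappa'\|_{\mathcal M}^2\big(\|m\|_2^2+\|m\|_\infty^2/r\big).$$

The summed mean square of this term is thus at most $5N\|\kappa'\|_{\mathcal M}^2$.

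*The hidden part of the command.* By Eq. 2, $\mathbb Ee_n^2\le\min\{1,Kb_n/J^2\}$, so $\sum_n\mathbb Ee_n^2\le NK\alpha^2$. If $\alpha=0$, this part vanishes. Otherwise, we apply Lemma 2 with $w=e$ and $\mathcal F=\mathcal G$. Rescaling to an analog pattern gives $\|\Gamma_{\kappa'}m\|_2\le\|\kappa'\|_{\mathcal M}\|m\|_2/\alpha$. The summed mean square of this term is thus at most $KN\|\kappa'\|_{\mathcal M}^2$.

Inserting both estimates in Eq. 13 yields

$$\mathcal P\le\sqrt2\,L(\sqrt5+\sqrt K)\sqrt a\,\|\kappa'\|_{\mathcal M}+\|\kappa''\|_2+\delta_N .$$

Letting $N\to\infty$ and optimizing the splitting, we obtain

$$\mathcal P^*\le5L\sqrt K\,\Phi.\tag{14}$$

### Lower bound for every Gaussian input

*Step 1: the target response.* Let $\mathcal D$ be the convex hull of the convolutions $\sqrt a\,(m*\nu)$. Here $m\in\mathcal M$, and $\nu=(\nu_s)_{s\ge0}$ is a finitely supported $\mathbb R^d$-valued sequence with $\|\nu\|_2=1$. Since $\langle\kappa',m*\nu\rangle=\langle\Gamma_{\kappa'}m,\nu\rangle$,

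$$\sup_{\gamma\in\mathcal D}\langle\kappa',\gamma\rangle=\sqrt a\,\|\kappa'\|_{\mathcal M}.$$

Put $\mu=\sup\{\langle\kappa,\gamma\rangle:\gamma\in\mathcal D,\ \|\gamma\|_2\le1\}\ge0$. The convex sets

$$\{(\gamma,x):\gamma\in\mathcal D,\ x\le\langle\kappa,\gamma\rangle\}\quad\text{and}\quad\{(\gamma,x):\|\gamma\|_2<1,\ x>\mu\}$$

are disjoint, and the second is open. Some continuous linear functional is therefore at most a constant $c_0$ on the first and greater than $c_0$ on the second. The first set contains $(0,0)$ and the second contains $(0,\mu+1)$, so the coefficient of $x$ is positive. We may thus write the functional as $x-\langle\kappa'',\gamma\rangle$. Then

$$\sqrt a\,\|\kappa-\kappa''\|_{\mathcal M}\le c_0\le\mu-\|\kappa''\|_2,$$

so $\Phi\le\mu$. For any $\epsilon>0$ we can therefore choose a finite convex combination

$$\gamma=\sqrt a\sum_ip_i\,m^i*\nu^i,\qquad\|\gamma\|_2\le1,\qquad\langle\kappa,\gamma\rangle\ge\Phi-\epsilon,$$

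with all $p_i>0$. We label each $i$ as digital or analog according to its pattern. Set $r_i=r$ in the first case and $r_i=1$ in the second, and let $\eta_i=\sqrt{a/r_i}\le1$. In both cases $\|m^i\|_2\le1$ and $\|m^i\|_\infty\le\sqrt{r_i}$.

*Step 2: the sensor.* Each pair $\ell=(i,k)$ with $1\le k\le N$ is a possible report. We include it in a schedule $S$ with probability $\pi_\ell=r_ip_i$. We give it a dither $U_\ell$, uniform on $[-\frac12,\frac12]$, and a standard Gaussian noise $G_\ell$. All these choices are independent of one another and of $\xi$. Define

$$Z_\ell=\eta_i\sum_s\nu^i_s\cdot\xi_{k-s}+\sqrt{1-\eta_i^2}\,G_\ell,\qquad M_\ell=\mathrm{round}(Z_\ell+U_\ell),\qquad Q_\ell=M_\ell-U_\ell .$$

The output $f_n$ lists the integers $M_\ell$ with $\ell\in S$ and $k\le n$. With $\theta=1/5$, the command is

$$u_n=\sin(\theta A_n),\qquad A_n=\sum_{\ell\in S,\ k\le n}w_\ell Q_\ell,\qquad w_\ell=\frac{m^i_{n-k}}{\sqrt{r_i}} .$$

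Note that $|w_\ell|\le1$. The schedule and dithers will be frozen in Step 5, so that only the $G_\ell$ are noise of the sensor.

*Step 3: mean performance.* Given $Z_\ell$, the fractional part of $Z_\ell+U_\ell$ is uniform. The errors $Q_\ell-Z_\ell$ are therefore independent, uniform on $[-\frac12,\frac12]$, and independent of $(\xi,G,S)$. In particular, $\mathbb EQ_\ell^2=13/12$.

Take $n$ larger than the lengths of all the $m^i$. Given $S$, the variable $A_n$ equals $\sum_tg_t\cdot\xi_{n-t}$ plus centered noise independent of $\xi$. The sequence $g$ depends on $S$, and $\mathbb Eg=\gamma$ because $\pi_\ell\eta_i/\sqrt{r_i}=\sqrt a\,p_i$. In the expansion of $\mathbb EA_n^2$, the terms with two distinct reports sum to at most $\|\gamma\|_2^2$. Hence

$$\mathbb EA_n^2\le\|\gamma\|_2^2+\frac{13}{12}\sum_\ell\pi_\ell w_\ell^2\le\frac{25}{12}.$$

Gaussian integration by parts at fixed $S$ gives

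$$\mathbb E[V_nu_n]=\theta\langle\kappa,\gamma\rangle-\theta\,\mathbb E\big[h\langle\kappa,g\rangle\big],\qquad h=\mathbb E[1-\cos\theta A_n\,|\,S].\tag{15}$$

Here $0\le h\le\theta\,\mathbb E[|A_n|\,|\,S]$. We bound the last term of Eq. 15 for an arbitrary splitting $\kappa=\kappa'+\kappa''$.

For $\kappa''$, we use $\|g\|_2^2\le\mathbb E[A_n^2|S]$ to get

$$\big|\mathbb E[h\langle\kappa'',g\rangle]\big|\le\theta\|\kappa''\|_2\,\mathbb EA_n^2\le\tfrac52\theta\|\kappa''\|_2 .$$

For $\kappa'$, we write $\langle\kappa',g\rangle=\sum_{\ell\in S,\,k\le n}c_\ell$ with $c_\ell=\eta_iw_\ell\sum_s\kappa'_{n-k+s}\cdot\nu^i_s$. Forcing one report into $S$ changes $A_n$ by at most $|Q_\ell|$. Therefore

$$\mathbb E[h\,|\,\ell\in S]\le\theta\big(\sqrt{25/12}+\sqrt{13/12}\big)\le\tfrac52\theta .$$

The class $\mathcal M$ is invariant under changes of sign of individual entries, so

$$\sum_\ell\pi_\ell|c_\ell|=\sqrt a\sum_ip_i\sum_t|m^i_t|\,\Big|\sum_s\kappa'_{t+s}\cdot\nu^i_s\Big|\le\sqrt a\,\|\kappa'\|_{\mathcal M}.$$

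It follows that $|\mathbb E[h\langle\kappa',g\rangle]|\le\frac52\theta\sqrt a\,\|\kappa'\|_{\mathcal M}$. Optimizing the splitting in Eq. 15 gives

$$\mathbb E[V_nu_n]\ge\theta\big(\Phi-\epsilon-\tfrac52\theta\Phi\big)\ge\Phi/10-\epsilon .\tag{16}$$

*Step 4: information costs.* Fix any schedule and dithers. Since $|M_\ell-U_\ell-Z_\ell|\le\frac12$, we have $\mathrm{Var}\,M_\ell\le9/4$, and the entropy bound gives $\mathsf H(M_\ell)\le2$. By data processing,

$$I(M_\ell;\xi)\le\min\{2,-\tfrac12\ln(1-\eta_i^2)\}\le4\eta_i^2 .$$

Given $\xi$, the new reports in step $n$ are independent of one another and of $(f_{<n},Y_{<n})$. Consequently,

$$N\dot{\mathcal T}_{\rm FF}\le\sum_{\ell\in S}4\eta_i^2.$$

The right side has mean $4Na$ over schedules.

For the feedback, let $M^{\rm d}$ collect all digital reports in $S$. Future innovations are independent of everything up to $Y_n$, so

$$b_n=I(Y_n;f_{\le n}|\xi,Y_{<n})\le I(Y_n;M^{\rm d}|\xi,Y_{<n})+I(Y_n;f_{\le n}|M^{\rm d},\xi,Y_{<n}).$$

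The first terms sum to at most $\mathsf H(M^{\rm d}|\xi)$. This is at most $2$ per digital report. It vanishes if $b\le a$, because then $\eta_i=1$ for digital $i$.

No report depends on a motor output, so Eq. 2 applies to the second terms. Since the sine is 1-Lipschitz, each is at most

$$KJ^2\theta^2\,\mathbb E\,\mathrm{Var}(A_n|M^{\rm d},\xi)\le\tfrac94KJ^2\theta^2\sum_{\text{analog }\ell\in S,\ k\le n}w_\ell^2 .$$

An analog pattern has $\|m^i\|_2^2\le b/J^2$. After summing over $n$, each analog report thus costs at most $Kb$. Since $r\le b$ when $b>a$, the resulting bound on $N\dot{\mathcal T}_{\rm FB}$ has mean at most $2KNb$.

*Step 5: freezing the schedule.* Both cost bounds are sums over $k$ of i.i.d. bounded variables. With probability tending to one, they are at most $5Na$ and $5KNb$, respectively. For every schedule and choice of dithers, $|\mathcal P|\le\|\kappa\|_2$. By Eq. 16, some choice therefore meets both cost bounds and has $\mathcal P\ge\Phi/10-\epsilon-o(1)$.

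Finally, use such a sensor for the first $\lfloor N/(5K)\rfloor$ of $N$ steps. Afterwards, keep the output constant and set $u_n=0$, which costs no information. The rates are then at most $a$ and $b$, and $\mathcal P^*\ge\Phi/(50K)$. With Eq. 14, this proves Theorem 2. ∎

### Explicit law for monotone memory

Write $\omega(\tau)=\min\{1,(a+b)\tau+b/J^2\}$ and $\tau_c=\lceil1/c\rceil$. For $0<c\le1$ we have $1\le c\tau_c\le2$.

*Upper bound.* By Eq. 14, it suffices to show that $\Phi\le11\Psi$. Let $\kappa'$ be the restriction of $\kappa$ to $t<\tau_a$. Monotonicity gives $\sum_{t<\tau_a}\kappa_{s+t}\ge\tau_a\kappa_{s+\tau_a}$ in every component. Hence

$$\|\kappa''\|_2^2\le\Pi(\tau_a)/\tau_a^2\le\Psi^2 .$$

In Eq. 6 with $\tau=t+1$, keeping only the lags up to $t$ gives $\Pi(t+1)\ge(t+1)^3|\kappa_t|^2/3$. For $\tau\le\tau_a$ we have $\min\{1,a\tau\}\ge a\tau/2$, so $a\Pi(\tau)/\tau\le2\Psi^2/\omega(\tau)$. Together, these give

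$$\sqrt a\,|\kappa'_t|\le\sqrt{\frac6{\omega(t+1)}}\ \frac{\Psi}{t+1}.\tag{17}$$

For an analog pattern, we use $\omega\ge\alpha^2$. Eq. 17 and Hilbert's inequality give $\sqrt a\,\|\Gamma_{\kappa'}m\|_2\le\pi\sqrt6\,\Psi$.

For a digital pattern, we separate the entries with $t\ge\tau_r$ from the rest. The former meet only lags at which $\omega=1$, so they again contribute at most $\pi\sqrt6\,\Psi$. The latter are bounded by $\sqrt r$. By positivity of the kernel, they contribute at most

$$\sqrt{ar\,\Pi(\tau_r)}\le\sqrt{2r\tau_r}\,\Psi\le2\Psi .$$

Thus $\Phi\le(3+\pi\sqrt6)\Psi<11\Psi$.

*Lower bound.* Fix $\tau$ with $\Pi(\tau)>0$, and parameters $\lambda,\eta,u_0\in[0,1]$. Divide time into blocks of $\tau$ steps. The sensor is active in the first $\lfloor\lambda N/\tau\rfloor$ blocks and idle afterwards. At the start $k$ of an active block, it computes the normalized forecast

$$Z=\Pi(\tau)^{-1/2}\,\mathbb E[V_k+\dots+V_{k+\tau-1}\,|\,\xi_{\le k}]$$

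and tosses a coin $\varepsilon=\pm1$ with mean $\eta\,\mathrm{sign}\,Z$, where $\mathrm{sign}\,0=1$. During the block, $f_n=\varepsilon$ and $u_n=u_0\varepsilon$. As $N\to\infty$,

$$\mathcal P\to\lambda\eta u_0\,\mathbb E|Z|\,\sqrt{\Pi(\tau)}/\tau .$$

The relative entropy of the coin with respect to a fair coin is at most $\eta^2$, so $\dot{\mathcal T}_{\rm FF}\le\lambda\eta^2/\tau$. By the chain rule, the $b_n$ in one block sum to at most $\mathsf H(\varepsilon|\mathcal X_k)$. Hence $\dot{\mathcal T}_{\rm FB}\le\lambda/\tau$, and $\dot{\mathcal T}_{\rm FB}=0$ if $\eta=1$. Eq. 2 also gives $\dot{\mathcal T}_{\rm FB}\le KJ^2u_0^2$.

Let $x=\min\{1,a\tau\}$ and $y=\min\{1,r\tau\}$. Both budgets are met by each of the choices

$$(\lambda,\eta^2,u_0^2)=(y,\ x/y,\ 1)\qquad\text{and}\qquad(\lambda,\eta^2,u_0^2)=(1,\ x,\ \alpha^2/K).$$

For the first choice, note that $\eta=1$ if $b\le a$, while $r\le b$ otherwise. Since $\omega(\tau)\le2y+\alpha^2$,

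$$(\mathcal P^*)^2\ge(\mathbb E|Z|)^2\,\frac{\Pi(\tau)}{\tau^2}\,x\max\Big\{y,\frac{\alpha^2}K\Big\}\ge\frac{(\mathbb E|Z|)^2}{3K}\,\frac{\Pi(\tau)}{\tau^2}\,x\,\omega(\tau).$$

For Gaussian innovations, $\mathbb E|Z|=\sqrt{2/\pi}$, and $\sqrt{2/(3\pi)}>0.46$. In general, $\Pr(|Z|>z)\le2e^{-z^2/2L^2}$ gives $\mathbb EZ^4\le16L^4$. Hölder's inequality and $\mathbb EZ^2=1$ then give $\mathbb E|Z|\ge1/(4L^2)$. Taking the supremum over $\tau$ proves Theorem 1. ∎

### Derivation of the scaling relations

*Eqs. 8 and 9.* For monotone memory, Eq. 6 shows that $\Pi(\tau)$ is nondecreasing and that $\Pi(\tau)/\tau^2$ is nonincreasing. Also,

$$\min\{1,r\tau\}\le\omega(\tau)\le(2+J^{-2})\min\{1,r\tau\}.$$

For a fixed motor, we may therefore replace $\omega(\tau)$ by $\min\{1,r\tau\}$ in Eq. 7. The terms with $\tau\ge\tau_a$ are then at most the term at $\tau_a$. Those with $\tau\le\tau_r$ are at most $ar\Pi(\tau_r)\le2a\Pi(\tau_r)/\tau_r$. Those with $\tau_r\le\tau\le\tau_a$ lie between $a\Pi(\tau)/(2\tau)$ and $a\Pi(\tau)/\tau$. This proves Eq. 8.

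In particular, $\mathcal P^*(c,0)^2\asymp c\,\Pi(\tau_c)/\tau_c$. As $c$ runs through $[a,r]$, the integer $\tau_c$ takes every value from $\tau_r$ to $\tau_a$, which proves Eq. 9. ∎

*Corollary 1.* For $s\ge\tau$, the inner sum in Eq. 6 is of order $\tau s^{-\beta}$. These terms contribute an amount of order $\tau^{3-2\beta}$. For $s<\tau$, the inner sum is of order $\tau^{1-\beta}$ if $\beta<1$, of order $1+\ln[\tau/(1+s)]$ if $\beta=1$, and of order $(1+s)^{1-\beta}$ if $\beta>1$. Summing the squares gives

$$\Pi(\tau)\asymp\begin{cases}\tau^{3-2\beta}, & \beta<3/2,\\ \ln(1+\tau), & \beta=3/2,\\ 1, & \beta>3/2 .\end{cases}$$

Up to constants, the maximum in Eq. 8 is attained at $\tau_a$ if $\beta\le1$ and at $\tau_r$ if $\beta>1$. This gives Eq. 10. ∎

*Corollary 2.* For $a\le b\le1$ we have $r=b$, and every $m\in\mathcal M$ satisfies $\|m\|_\infty\le\sqrt b/J$. Taking $\kappa''=0$ gives $\Phi\le\sqrt{ab\,\Pi_\infty}/J$.

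Conversely, suppose that $\|m\|_\infty\le1$ and that $m$ has at most $1/b$ nonzero entries. Then $\sqrt b\,m$ is digital, and $\sqrt{ab}\,\|m\|_1\le1$. For every splitting,

$$\sqrt{ab}\,\|\Gamma_\kappa m\|_2\le\sqrt a\,\|\kappa'\|_{\mathcal M}+\|\kappa''\|_2 .$$

Hence $\Phi\ge\sqrt{ab}\,\|\Gamma_\kappa m\|_2$. The choice $m=(1,0,0,\dots)$ gives $\Phi\ge\sqrt{ab}\,\|\kappa\|_2$. Moreover, every fixed $m$ with $\|m\|_\infty\le1$ is admissible once $b$ is small enough. Both claims now follow from Theorem 2. ∎

### Counting collective variables

For $a\ge1/T$, both minima in Eq. 7 equal one when $\tau\ge T$. The supremum may therefore be restricted to $\tau\le T$. For $2^j\le\tau<2^{j+1}$, the two monotonicity properties of $\Pi$ give $\Pi(2^j)\le\Pi(\tau)\le4\Pi(2^j)$. With Theorem 1, this proves the first part of Theorem 3.

For the second part, take an integer $B\ge4$ and set $c=1/\ln B$, so that $B^q\le T$. For $0\le j\le q$, let $\kappa^j_t=B^{-j}$ for $t<B^j$ and $\kappa^j_t=0$ otherwise. By Eq. 6, its predictability $\Pi_j$ satisfies

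$$\Pi_j(B^j)/B^j\ge\tfrac13,\qquad\Pi_j(B^i)/B^i\le B^{-|i-j|}.$$

For $z$ on the boundary of the cube $[-1,1]^{q+1}$, define the nonzero monotone kernel

$$\kappa(z)=\sum_{j=0}^q\Big(B^{-1/2}+\frac{1+z_j}2\Big)\kappa^j .$$

The Borsuk–Ulam theorem states that a continuous map from the $q$-sphere to $\mathbb R^q$ takes equal values at some pair of antipodal points. Radial projection identifies the boundary of the cube with that sphere. Hence there is a $z$ for which all $q$ collective variables agree on $\kappa(z)$ and $\kappa(-z)$. After exchanging the two if necessary, $z_i=1$ for some $i$.

By positivity, $\kappa(z)$ has $(\Pi(B^i)/B^i)^{1/2}\ge1/\sqrt3$. By the triangle inequality, the same quantity for $\kappa(-z)$ is at most

$$B^{-1/2}+2\sum_{j\ne i}B^{-|i-j|/2}\le\frac5{\sqrt B-1}.$$

At $a=B^{-i}$ and any $b\le a$, the window in Eq. 8 consists of the single horizon $B^i$. The two optimal performances therefore differ by a factor of at least $\sqrt B-1$ times a positive constant that depends only on the motor. For large enough $B$, this exceeds $\Lambda$. ∎

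### Verification of the motor condition

Let $\bar u$ be the mean command. For run and pause, $\Pr(Y=2|u)=(1+Ju)/2$. Pinsker's inequality and the bound $D\le\chi^2$ give

$$\tfrac12J^2\,\mathrm{Var}(u)\le I(u;Y)\le\frac{J^2\,\mathrm{Var}(u)}{1-J^2\bar u^2}\le\tfrac43J^2\,\mathrm{Var}(u).$$

Thus $K=2$ suffices.

For run and tumble, let $y=1+Ju\in[\frac12,\frac32]$ and $\bar y=1+J\bar u$. Comparison with the exponential law of mean $\bar y$ gives

$$I(u;Y)\le\mathbb E\Big[\frac y{\bar y}-1-\ln\frac y{\bar y}\Big]\le\mathbb E\,\frac{(y-\bar y)^2}{y\bar y}\le4J^2\,\mathrm{Var}(u).$$

The probability $\Pr(Y>1|u)=e^{-1/y}$ has derivative at least $0.228$ with respect to $y$ on $[\frac12,\frac32]$. Pinsker's inequality then gives $I(u;Y)\ge2\,\mathrm{Var}(e^{-1/y})\ge J^2\,\mathrm{Var}(u)/10$. Thus $K=10$ suffices. ∎
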